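# The Logarithmic Price of Confidence Intervals in Pure Exploration with Graph Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

In best-arm identification with graph feedback, pulling one of $n$ arms also reveals the rewards of its neighbors, and the natural hardness is the value $H$ of a covering linear program. Iyadomi, Xu, Zhao and Chang state a high-probability bound with leading term $H\log n\log(1/\delta)$ and ask whether a better pull rule removes the factor $\log n$. We study this question for sub-Gaussian rewards with means in $[0,1]$. We construct graphs on which every deterministic algorithm needs $\Omega(H\log n\log(1/\delta))$ pulls on some reward sequence that stays inside all the standard confidence intervals. On the same graphs, with Gaussian rewards and small enough $\delta$, every elimination algorithm whose pull rule does not read the rewards of surviving arms takes that long, on some instance, with probability greater than $\delta$. Both bounds are tight. The factor is nevertheless avoidable: we give an algorithm that, on every graph, finds the best arm within $O(H(\log(n/\delta)+\log\log 3H))$ pulls with probability $1-\delta$. No algorithm can improve the terms $H\log(1/\delta)$ and $H\log n$ in the worst case.

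## 1 Introduction

In fixed-confidence best-arm identification, a learner samples arms until it can name the best one with error probability at most $\delta$ [6, 15]. Most analyses have two steps. They show that all confidence intervals are valid with probability $1-\delta$, and then bound the stopping time on that event. For unstructured bandits this loses only a constant factor in the coefficient of $\log(1/\delta)$.

Under graph feedback [17], one pull observes a whole neighborhood. A learner that knew the gaps would allocate its pulls by a covering linear program (LP), whose value we denote by $H$. As $\delta\to0$, the optimal *expected* stopping time for Gaussian rewards is $\Theta(H\log(1/\delta))$ [18].

Iyadomi, Xu, Zhao and Chang [11] seek a different guarantee: a non-asymptotic bound on the stopping time that itself holds with probability $1-\delta$. Their Theorem 12 states the bound
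$$O\big(H\log n\,\log(1/\delta)+H\log n\,\log^2(nH)\big)\tag{1}$$
for a Thompson Sampling algorithm. They attribute the factor $\log n$ to a set-cover integrality gap, and leave its removal by an LP-based pull rule as an open problem.

We show that no pull rule can remove this factor within the two-step analysis. The obstruction is that the demands of the LP are hidden from the learner. We then remove the factor with an algorithm built from many tests of constant confidence. Worst-case behavior on the concentration event and actual high-probability behavior are therefore separated by a factor $\Theta(\log n)$. Appendix A reviews earlier work and the sources of our techniques.

**Our Contributions.**

1. **A lower bound on the concentration event (Section 3.1).** For every large $n$ there is a graph on which each deterministic algorithm needs $\Omega(H\log n\log(1/\delta))$ pulls somewhere on the concentration event. For small $\delta$ the barrier extends to randomized algorithms.

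2. **A lower bound for elimination (Section 3.2).** Suppose the pull rule sees which arms survive but not their rewards. Then, for small $\delta$, the same bound holds for the $(1-\delta)$-quantile of the stopping time under Gaussian rewards. An LP-based rule matches both lower bounds.

3. **An algorithm without the factor (Section 3.3).** On every graph, $O(H(\log(n/\delta)+\log\log3H))$ pulls suffice, with probability $1-\delta$ and in expectation. Rewards observed in the same round may be arbitrarily dependent.

4. **The disagreement-pair rule (Section 3.4).** The algorithm of [11] does not in fact satisfy (1). It loses a factor $\Omega(n)$ on a star.

The proofs are in Appendices B–D.

## 2 Preliminaries

Let $G$ be a known undirected graph on $[n]$, with $n\ge2$ and closed neighborhoods $N^+(a)$. In each round an i.i.d. reward vector is drawn, and the learner pulls an arm $a$ and sees the coordinates in $N^+(a)$. Each coordinate is $1$-sub-Gaussian. The mean vector $\mu$ lies in $[0,1]^n$ and has a unique maximizer $a^\star$. We take $\delta\le1/4$.

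An algorithm *meets the deadline* $T(\cdot)$ if, on every instance, it returns $a^\star$ within $T(\mu)$ pulls with probability at least $1-\delta$. Bound (1) is a statement of this kind.

**Hardness.** Write $\Delta_i=\mu_{a^\star}-\mu_i$, and $z(S)=\sum_{a\in S}z_a$. The quantity called $H_{\mathrm{GF}}$ in [11] is
$$H=H(\mu)=\min\big\{z([n]):\ z\ge0,\ \ z(N^+(i))\ge\Delta_i^{-2}\ \text{ for all }i\ne a^\star\big\}.\tag{2}$$
In particular $H\ge\Delta_i^{-2}\ge1$ for all $i\neq a^\star$.

**The concentration event.** A *table* $x=(x_{i,k})$ lists the value of the $k$-th observation of each arm $i$. Let $\mathcal E_\Lambda(\mu)$ be the set of tables with
$$\Big|\frac1k\sum_{l\le k}x_{i,l}-\mu_i\Big|\le\sqrt{\Lambda/k}\qquad\text{for all }i,k.$$
For $\Lambda=\frac12\log(1/\delta)$, every run on such a table lies in the event $G_0^{\mathrm{fb}}$ of [11]. The analysis there uses the randomness of the rewards only through that event.

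**Notation.** We write $N_i(t)$ for the number of observations of arm $i$ after $t$ pulls, and $\hat\mu_i(t)$ for their average. The binary relative entropy is $\mathrm{kl}$. The symbols $c$, $C$, $C_0$ and $n_0$ denote positive absolute constants.

## 3 Main Results

Both lower bounds use one graph $G_n$, constructed in Appendix B for each $n\ge n_0$. The upper bounds hold on every graph.

### 3.1 A Lower Bound on the Concentration Event

The first result places no restriction on how the algorithm uses its data.

**Theorem 1 (Concentration barrier).** *Let $n\ge n_0$ and $\Lambda\ge9$.*

*(i) For every deterministic algorithm on $G_n$, there are a mean vector $\mu$ and a $[0,1]$-valued table $x\in\mathcal E_\Lambda(\mu)$ on which the algorithm fails to return $a^\star$ within $cH(\mu)\Lambda\log n$ pulls.*

*(ii) Let $\Lambda=\frac12\log(1/\delta)$ with $\delta\le\delta_0(n)$. For every randomized algorithm on $G_n$ there is a fixed pair $(\mu,x)$, with $x\in\mathcal E_\Lambda(\mu)$, on which this failure has probability greater than $\delta$.*

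Hence a proof that treats the rewards as an arbitrary member of the concentration event must lose a factor $\log n$. This applies to Thompson Sampling, to LPs with estimated gaps, and to any rounding scheme. The theorem limits such proofs; it does not by itself say that these algorithms are slow on random rewards.

### 3.2 A Lower Bound for Elimination Algorithms

For a standard family of algorithms, the loss occurs on random rewards too.

**Definition 2.** An *elimination algorithm* fixes numbers $\beta_t\ge\frac12\log(1/\delta)$ and uses the intervals $\hat\mu_i(t)\pm\sqrt{\beta_t/N_i(t)}$. An unobserved arm has the interval $\mathbb R$. All arms start active. After each pull, an arm is removed if its interval lies strictly below that of an active arm. The algorithm returns the last active arm.

Its pull rule is any randomized function of $G$, $\delta$, the past pulls, the past active sets and the rewards of removed arms. It may pull any arm, active or not.

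**Theorem 3 (Elimination).** *Let $n\ge n_0$ and $\delta\le\delta_0(n)$. For every elimination algorithm on $G_n$ there is an instance with independent unit-variance Gaussian rewards on which its stopping time $\tau$ satisfies*
$$\Pr\big(\tau>cH\log n\,\log(1/\delta)\big)\ \ge\ p_n\ >\ \delta,$$
*where $p_n>0$ depends only on $n$. If the pull rule is deterministic, there is also a noiseless instance on which this event is certain.*

The constant $p_n$ is very small. For Gaussian rewards the theorem therefore concerns deadlines, and gives no comparable bound on $\mathbb E\tau$.

**Proposition 4 (Tightness).** *Let $\beta_t\ge1$ be nondecreasing. On every graph there is a deterministic pull rule for elimination with the following property. If all intervals contain their means, then $a^\star$ is never removed, and the algorithm is still running after $T$ pulls only if $T\le CH\beta_T\log n$.*

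The choice $\beta_t\equiv\Lambda$ matches Theorem 1. The choice $\beta_t=2\log(4nt^3/\delta)$ makes all intervals valid with probability $1-\delta$, and matches Theorem 3 as $\delta\to0$.

### 3.3 Removing the Factor

Our algorithm is built from the following step. A *sweep*, with a distribution $p$ on $[n]$ and an integer budget $B$, computes
$$y\in\arg\max_{y}\ \sum_{i:\,p_i>0}p_i\log y(N^+(i))\tag{3}$$
over distributions on $[n]$. It then pulls $2^{18}B$ arms drawn independently from $y$. Let $k_i$ and $\bar X_i$ be the number and the average of the observations of arm $i$ in this sweep alone. The sweep *rejects* a pair $(i,u)\in[n]\times\mathbb R$ if $k_i\ge1$ and $\bar X_i+4/\sqrt{k_i}<u$.

**Algorithm 1** (Search and verify)

For $j=1,2,\dots$, set $B=2^j$, $h=1/(8\sqrt B)$, $\delta_j=\delta/(4j^2)$ and $R=\lceil C_0\log(n/\delta_j)\rceil$. Run the following epoch with fresh samples.

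1. *Grid.* If $B\le n$, let $I=[0,1]$. Otherwise pull each arm $\lceil BR/n\rceil$ times, and let $I$ be the interval of radius $\sqrt{n/B}$ around the largest average. Let $U$ be the grid of spacing $h$ in $I$ that starts at its left endpoint.

2. *Search.* Give weight $1$ to each pair in $[n]\times U$. Repeat $R$ times:
   - Normalize the weights to a distribution. Let $p$ be its marginal on arms, and let $\bar u$ be a median of its second coordinate. Call arm $i$ *heavy* if $p_i>1/8$.
   - Sweep with $(p,B)$. If the rejected pairs have mass at least $1/4$, halve their weights. Otherwise halve the weights of all pairs with $u\le\bar u$.

3. *Select.* List the arms that were heavy at least $R/10$ times. If there are none, end the epoch. Otherwise pull each listed arm $64BR$ times. Let $b$ be the one with the largest average, and let $u_b$ be that average minus $h$.

4. *Verify.* Give weight $1$ to each arm $i\ne b$. Repeat $R$ times: sweep with the normalized weights and budget $B$, and halve the weight of each $i$ for which $(i,u_b)$ is rejected. If every weight was halved at least $R/2$ times, return $b$.

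In Steps 1 and 3, an arm's average uses only its own pulls.

**Theorem 5 (Sample complexity).** *Let $C_0$ be large enough. On every graph, Algorithm 1 meets the deadline*
$$T(\mu)=CH\big(\log(n/\delta)+\log\log 3H\big).$$
*Its expected stopping time satisfies the same bound.*

The pair $(i,u)$ stands for the hypothesis that $i$ is best and has mean about $u$. Every sweep of Step 2 removes a constant fraction of the total weight, and the true pair is rarely penalized unless its arm is already heavy. It takes $O(\log n)$ sweeps to overcome the initial weight, and $O(\log(1/\delta))$ more to absorb unlucky sweeps. This is why the two logarithms add.

Both terms are needed, by standard arguments.

**Proposition 6.** *Suppose an algorithm meets a deadline $T(\cdot)$.*

*(i) On every graph, $T(\mu)\ge2H\,\mathrm{kl}(1-\delta,\delta)$ whenever $\mu_{a^\star}<1$.*

*(ii) On the complete graph, for each $\Delta\in(0,1]$, some $\mu$ with $H=\Delta^{-2}$ has $T(\mu)\ge2H(\frac34\log n-\log2)$.*

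### 3.4 The Disagreement-Pair Rule

Algorithm 2 of [11] pulls the less observed of two arms: the empirical leader, and a challenger that wins a Thompson draw. It has a quantile parameter $q$.

**Proposition 7.** *Let $\delta=q=0.1$ and $n\ge n_0$. On the star with $n$ vertices there is a Bernoulli instance with $H=n^2$ at which any deadline met by that algorithm is $\Omega(nH)$. This holds for every initial cover and tie-breaking rule.*

Bound (1) would give $O(H\log^3n)$ on this instance, so it is false for that algorithm. Theorem 5 shows that a stronger bound is true for a different one.

## 4 Conclusion

For high-probability bounds under graph feedback, the best coefficient of $H\log(1/\delta)$ is $\Theta(1)$. In the worst case over graphs, it becomes $\Theta(\log n)$ for elimination algorithms and for guarantees that hold throughout the concentration event. We have not determined whether randomized elimination algorithms also lose $\log n$ in expectation. It would also be useful to replace the additive term $H\log n$ by a graph-dependent quantity, since smaller terms suffice on the empty graph [13].

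## A Related Work

**Best-arm identification.** Elimination is analyzed in [6, 13], and the change-of-measure argument of Appendix D is that of [15]. An iterated logarithm in the expected stopping time is unavoidable already for two arms [7]. For the empty graph, the recent resolutions of the gap-entropy conjecture [2, 21] are finer than Theorem 5.

**Graph feedback.** Covering LPs guide exploration in the regret algorithms of [3, 20]. Proposition 4 is a routine combination of that idea with phased designs as in [8]. Apart from [11], the closest work is that of Russo, Song and Pacchiano [18]. Their Gaussian characteristic time lies between $2H$ and $8H$ in our setting, and their algorithm is asymptotically optimal as $\delta\to0$. Such a limit does not control the $(1-\delta)$-quantile of the stopping time. Chen, He and Zhang [4] determine the minimax cost of finding a near-optimal arm on disjoint cliques, where a logarithm of the clique size already appears.

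**Covering and scheduling.** Steering a game toward the least-used sets is a familiar device in lower bounds for online covering [1]. Hidden job sizes are known to cost a logarithmic factor on related machines [19]. That model has exponentially many assignments of jobs to machines, whereas here $n$ bounds the number of actions as well as the number of demands. Lemma 8 is what lets us work at polynomial size.

**Ingredients of Algorithm 1.** Allocation (3) is proportional fairness, used for scheduling with hidden sizes in [10]. The weight updates follow weighted majority [16] and noisy binary search [14]. Separating search from verification is due to [12].

## B Proofs for the Lower Bounds

**The graph.** Let $L=\lfloor(\log_2n)/19\rfloor$, and take the complete $8$-ary tree of depth $L$. For leaves $v,w$, let $v\wedge w\in\{0,\dots,L\}$ be the depth of their lowest common ancestor. Each vertex $a$ of $G_n$ has a leaf $\ell(a)$ as its label. There are two kinds of vertices.

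- The *probes* form a clique. There are $4^L$ with each label, so $m=32^L$ in total.
- The other $n-m$ vertices are *targets*, and form an independent set. Each label is given to at least $m^3=2^{15L}$ targets.

**Lemma 8.** *For large $n$, the edges between probes and targets can be chosen so that the following hold.*

*(a) For each target $i$ and leaf $v$, at least $\frac12\,4^L\,2^{(\ell(i)\wedge v)-L}$ probes with label $v$ are adjacent to $i$.*

*(b) For each leaf $v$ and all nonnegative vectors $z^0,\dots,z^{L-1}$ supported on the probes, at least $2^{14L-1}$ targets $i$ with label $v$ satisfy*
$$z^r(N^+(i))\le2\sum_a z^r_a\,2^{(\ell(a)\wedge v)-L}\qquad\text{for all }r.\tag{4}$$

*Proof.* Join target $i$ to probe $a$ with probability $2^{(\ell(i)\wedge\ell(a))-L}$, independently. We use the Chernoff bound: a binomial variable with mean $\lambda$ is below $\lambda/2$ with probability at most $e^{-\lambda/8}$.

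Each count in (a) has mean at least $2^L$. So (a) fails with probability at most $n8^Le^{-2^L/8}=o(1)$.

For (b), view the neighborhood of a target with label $v$ as a random point of $\{0,1\}^m$ with independent coordinates. Each of the $L$ inequalities in (4) defines a decreasing event, which has probability at least $1/2$ by Markov's inequality. Decreasing events in a product space are positively correlated [9]. Their intersection therefore has probability at least $2^{-L}$.

We now count the possible intersections. A set $A\subseteq\{0,1\}^m$ cut out by a linear inequality is determined by its size and its vector sum [5]. Indeed, if $A'$ has the same size and sum, then so do $A\setminus A'$ and $A'\setminus A$. The inequality holds on the first of these sets and fails on the second, so both are empty. There are thus at most $(2^m+1)^{m+1}\le2^{(m+1)^2}$ such sets, and at most $2^{L(m+1)^2}$ intersections of $L$ of them.

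Each intersection arising from (4) contains, in expectation, the neighborhoods of at least $2^{14L}$ targets with label $v$. Since $m^2=2^{10L}$, property (b) fails with probability at most
$$8^L\,2^{L(m+1)^2}e^{-2^{14L}/8}=o(1).\qquad\square$$

Fix such a graph $G_n$. Property (b) holds for all vectors at once, so it applies to adaptively chosen pulls.

**The game.** Fix an integer $D\ge1$. The game has phases $r=0,\dots,L-1$, each of $T_0=D2^L$ pulls, for a total of $T_1=LD2^L$. An adversary descends a path $v_0,\dots,v_L$ in the tree, starting at the root. All targets start *open*. In phase $r$, the adversary *closes* targets by two rules and assigns them *level* $r$.

1. When a pull is announced, and before it is executed, it closes each open target whose number of observations would exceed $9D2^r$, or whose number of own pulls would exceed $D4^{-L}$.

2. At the end of the phase, it takes as $v_{r+1}$ a child $v$ of $v_r$ that minimizes $\sum_{s\le r}4^{r+1-s}P_s(v)$. Here $P_s(v)$ counts the pulls in phase $s$ of probes labeled in the subtree of $v$. It then closes all open targets labeled outside the subtree of $v_{r+1}$.

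Targets that are open at the end receive level $L$. Every target of level $r$ has its label in the subtree of $v_r$.

**Lemma 9.** *Whatever the learner pulls, at least two targets are open at the end. Moreover, suppose every suboptimal probe has gap $1$ and every suboptimal target of level $r$ has gap $2^{-r/2}$. Then $H\le2^{L+1}$, and so $T_1\ge LDH/2$.*

*Proof.* Put $\Psi_r=\sum_{s<r}4^{r-s}P_s(v_r)$, so that $\Psi_0=0$. Averaging over the eight children of $v_r$ gives
$$\Psi_{r+1}\le\tfrac48\big(\Psi_r+P_r(v_r)\big)\le\tfrac12(\Psi_r+T_0).$$
Hence $\Psi_k\le T_0$ for all $k$, and $P_s(v_k)\le4^{s-k}T_0$ for all $k>s$.

Group the pulls of probes $a$ in phase $s$ by the value $k=\max\{s,\ell(a)\wedge v_L\}$. Group $k$ has at most $4^{s-k}T_0$ pulls. The sum of $2^{(\ell(a)\wedge v_L)-L}$ over the phase is therefore at most
$$\sum_{k\ge s}2^{k-L}4^{s-k}T_0\le2D2^s.$$

Apply Lemma 8(b) with $v=v_L$, letting $z^r$ count the probe pulls in phases $0,\dots,r$. We obtain at least $2^{14L-1}$ targets with label $v_L$ that, for every $r$, receive at most $8D2^r$ observations from probes by the end of phase $r$.

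At most $T_1/(D4^{-L})=L8^L$ targets are pulled more than $D4^{-L}$ times. Discard them. Each remaining target has at most $8D2^r+D4^{-L}\le9D2^r$ observations by the end of phase $r$, so it is never closed. Since $2^{14L-1}-L8^L\ge2$, the first claim follows.

For the second claim, put mass $2^{L+1}/4^L$ on each probe with label $v_L$. Every probe is covered with mass $2^{L+1}\ge1$. By Lemma 8(a), every target of level $r$ is covered with mass at least $2^r$. This allocation is feasible for (2). $\square$

**Proof of Theorem 1.** Let $D=\lfloor\Lambda/9\rfloor\ge\Lambda/18$, and play the game against a deterministic algorithm. Probes show the reward $0$, open targets show $1$, and closed targets of level $r$ show $1-2^{-r/2}$. If the algorithm stops early, finish the game with arbitrary pulls.

By Lemma 9, some target is open at the end and has not been returned. Make it $a^\star$, with mean $1$. Give the probes mean $0$, and give each other target of level $r$ the mean $1-2^{-r/2}$. Fill every unseen entry of row $i$ of the table with $\mu_i$.

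The rows of the probes and of $a^\star$ equal their means. The row of any other target of level $r$ differs from its mean only in the first $k_0\le9D2^r$ entries, each time by $2^{-r/2}$. The error of its $k$-th average is
$$2^{-r/2}\,\frac{\min\{k,k_0\}}{k}\le2^{-r/2}\sqrt{k_0/k}\le\sqrt{\Lambda/k}.$$
So the table lies in $\mathcal E_\Lambda(\mu)$. The algorithm does not return $a^\star$ within $T_1\ge L\Lambda H/36$ pulls, which proves (i).

A pair $(\mu,x)$ produced in this way is determined by $a^\star$, the levels and the numbers $k_0$. There are at most $M=n\big((L+1)(\Lambda2^L+1)\big)^n$ such pairs. A randomized algorithm fails on one of them for each value of its seed. Some fixed pair therefore has failure probability at least $1/M$. For fixed $n$, the number $M$ is polynomial in $\log(1/\delta)$, so $1/M>\delta$ for small $\delta$. This proves (ii). $\square$

**Proof of Theorem 3.** Here the adversary cannot alter the rewards. It postpones the choice of the means instead, and we must check that removals reveal nothing about the open targets.

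Let $\Lambda=\frac12\log(1/\delta)$, $D=\lfloor\Lambda/36\rfloor$ and $\eta=2^{-L}$, with $D\ge1$ and $L\ge6$. Fix a probe $o$ and give it mean $1$. Give the other probes mean $0$. A target of level $r$ will have mean $1-2^{-r/2}$.

Write $x_{i,k}=\mu_i+Z_{i,k}$, with independent standard Gaussians $Z_{i,k}$. Let $F$ be the event that
$$\Big|\frac1k\sum_{l\le k}Z_{i,l}\Big|\le\eta\sqrt{\Lambda/k}\qquad\text{for all }i\text{ and all }k\le T_1.$$
Then $\Pr(F^c)\le2nT_1e^{-\eta^2\Lambda/2}\le1/2$ for small $\delta$. Fix $Z\in F$ and the seed of the algorithm.

During phase $r$, call a mean vector *compatible* if it assigns the probes and the closed targets their means, and assigns each open target the mean of some level in $\{r,\dots,L\}$. The set of compatible vectors shrinks as the game proceeds.

*Claim.* All compatible vectors produce the same pulls and active sets up to the current time, and $o$ and all open targets are active.

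We argue by induction on the number of pulls. Removed arms are probes or closed targets, so their rewards are common to all compatible vectors. The next pull is therefore common as well. Apply closing rule 1, execute the pull, and take any vector that is still compatible.

Let $\rho_i=\sqrt{\beta_t/N_i(t)}$, and let $[\underline\mu_i,\overline\mu_i]$ be the interval of arm $i$. For observed arms, $F$ gives $|\hat\mu_i-\mu_i|\le\eta\rho_i$. Thus every interval contains its mean, and no lower endpoint exceeds $1$. In particular $o$ is not removed.

An open target $i$ has $\rho_i\ge\sqrt{36D/(9D2^r)}=2\cdot2^{-r/2}$. Hence
$$\overline\mu_i\ge1-2^{-r/2}+\rho_i/2\ge1,$$
and $i$ is not removed either.

Now suppose that an open target $j$ causes the removal of some arm $i$. Then $\underline\mu_j>\overline\mu_i\ge0$, which forces $\rho_j<2$ and $N_j>\Lambda/4\ge D$. Each observation of $j$ comes either from a probe, which also shows $o$, or from one of at most $\eta^2D$ pulls of $j$. So $N_o\ge(1-\eta^2)N_j$, and $\rho_o\le(1+\eta)\rho_j$. It follows that
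$$\underline\mu_o-\underline\mu_j\ \ge\ 2^{-L/2}-\big((1+\eta)^2-(1-\eta)\big)\rho_j\ \ge\ 2^{-L/2}-8\eta\ \ge\ 0.$$
Thus $o$ causes the same removal. All removals are therefore determined by the intervals of the probes and the closed targets, which are common to all compatible vectors. This proves the claim.

By Lemma 9 an open target always exists, so the algorithm does not stop during the game. The final levels define a mean vector that was compatible throughout. For this vector, $\tau>T_1\ge L\Lambda H/144$.

There are at most $(L+1)^n$ possible final vectors. For one of them, this event has probability at least $p_n=\frac12(L+1)^{-n}$ over the noise and the seed. For the noiseless statement, run the same argument with $Z=0$. $\square$

## C Proofs for the Upper Bounds

**Proof of Proposition 4.** Use phases indexed by $k=1,2,4,\dots$. Let $S_k$ be the active set at the start of phase $k$. Let $\gamma_k$ be the least mass of a vector $z\ge0$ with $z(N^+(i))\ge1$ for all $i\in S_k$.

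In phase $k$, pull a shortest sequence that observes each arm of $S_k$ at least $k$ times. Its length is at most $\lceil8\gamma_k(k+\log n)\rceil$. To see this, draw that many arms independently from $z/\gamma_k$. By the Chernoff bound, each arm of $S_k$ falls short with probability less than $1/n$.

Assume that all intervals are valid. Then $a^\star$ is never removed. Put $\Lambda=\beta_T$. Up to time $T$, arm $i$ is removed as soon as both it and $a^\star$ have more than $16\Lambda/\Delta_i^2$ observations.

Consider a phase that starts by time $T$. Every suboptimal $i\in S_k$ satisfies $\Delta_i^{-2}\ge k/(32\Lambda)$; for $k=1$ this holds because $\Delta_i\le1$. At least one such arm exists, so $k\le32\Lambda H$. Scaling an optimizer of (2) by $32\Lambda/k$ and adding unit mass at $a^\star$ gives
$$k\gamma_k\le32\Lambda H+k\le64\Lambda H.$$
Also $\gamma_k\le n$. Summing over these phases,
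$$\sum_kk\gamma_k\le\sum_{k\le32\Lambda H}\min\{kn,64\Lambda H\}=O(\Lambda H\log n),\qquad\sum_k\gamma_k\le128\Lambda H.$$
Their total length is thus $O(\Lambda H\log n)$. $\square$

The analysis of Algorithm 1 rests on two properties of a sweep.

**Lemma 10.** *Conditionally on the past, a sweep with $(p,B)$ satisfies the following.*

*(a) If $\mu_i\ge u$, then $(i,u)$ is rejected with probability at most $1/1000$.*

*(b) Call an arm $i\ne a^\star$ missed if $(i,\mu_i+\Delta_i/2)$ is not rejected. If $B\ge H$, the expected $p$-mass of the missed arms is at most $1/500$.*

*Proof.* The pulls of a sweep are independent of its rewards. Given the pulls, each one-sided deviation of $\bar X_i$ from $\mu_i$ by $4/\sqrt{k_i}$ has probability at most $e^{-8}<1/1000$. This proves (a). It also shows that arm $i$ is missed with probability at most $1/1000$ when $k_i>256\Delta_i^{-2}$.

Let $z$ be an optimizer of (2), and sum only over arms with $p_i>0$. First-order optimality of $y$ in (3), in the direction of $z/H$, gives
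$$\sum_{i\ne a^\star}\frac{p_i\Delta_i^{-2}}{y(N^+(i))}\le\sum_ip_i\frac{z(N^+(i))}{y(N^+(i))}\le H.\tag{5}$$
A binomial variable $k$ with mean $\lambda$ satisfies $\mathbb E[1/(k+1)]\le1/\lambda$. By Markov's inequality,
$$\Pr\big(k_i\le256\Delta_i^{-2}\big)\le\frac{257\,\Delta_i^{-2}}{2^{18}B\,y(N^+(i))}.$$
By (5), the $p$-weighted sum of these probabilities is at most $257/2^{18}<1/1000$. $\square$

The lemma uses only the marginal law of each arm. Note also that if $i$ is not missed, then every pair $(i,u)$ with $u\ge\mu_i+\Delta_i/2$ is rejected.

**Lemma 11.** *Let $C_0$ be large enough. Epoch $j$ uses $O(BR)$ pulls. Conditionally on being reached, it returns a wrong arm with probability at most $\delta_j$. If $B\ge H$, it returns $a^\star$ with probability at least $1-\delta_j$.*

*Proof.* At most eight arms are heavy in any sweep, so the list has at most $80$ arms. Step 1 makes pulls only when $B>n$, and then makes at most $BR+n\le2BR$. The bound on the number of pulls follows.

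*Wrong answers.* Except with probability $160e^{-R/2}$, all averages in Step 3 are within $h$ of their means. Then $u_b\le\mu_b\le\mu_{a^\star}$. To return $b\ne a^\star$, Step 4 must reject $(a^\star,u_b)$ at least $R/2$ times. By Lemma 10(a) and the Azuma–Hoeffding inequality, this has probability at most $e^{-R/3}$.

From now on let $B\ge H$. Then $\Delta_i\ge1/\sqrt B=8h$ for all $i\ne a^\star$.

*Grid.* The interval $I$ has length at most $2\sqrt{n/B}$, so $|U|\le17\sqrt n$. It contains $\mu_{a^\star}$ except with probability $2ne^{-R/2}$. In that case let $u^\star$ be the largest grid point not exceeding $\mu_{a^\star}$. Then
$$u^\star\ge\mu_{a^\star}-h\ge\mu_i+\Delta_i/2\qquad\text{for all }i\ne a^\star.$$

*Search.* Consider a sweep in which $a^\star$ is not heavy. The weight of $(a^\star,u^\star)$ can be halved in two ways. The first is that the pair is rejected, which has probability at most $1/1000$.

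The second is that $u^\star\le\bar u$ and the rejected mass is below $1/4$. The pairs $(i,u)$ with $i\ne a^\star$ and $u\ge\bar u$ have mass at least $3/8$. So those among them that are not rejected have mass greater than $1/8$. Since $u\ge u^\star$, all of these belong to missed arms. By Lemma 10(b) and Markov's inequality, this has probability at most $8/500$.

The two probabilities sum to less than $1/50$. By Azuma–Hoeffding, except with probability $e^{-R/600}$, the pair is halved at most $R/20$ times in sweeps where $a^\star$ is not heavy.

On the other hand, every sweep multiplies the total weight by at most $7/8$. If the pair is halved $J$ times in all, then
$$2^{-J}\le17n^{3/2}(7/8)^R.$$
Since $\log_2(8/7)>0.19$, we get $J\ge0.15R$ for large $C_0$. Thus $a^\star$ is heavy at least $R/10$ times, and is listed.

*Selection and verification.* If the averages in Step 3 are within $h$ of their means, then $b=a^\star$ and
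$$u_b\ge\mu_{a^\star}-2h\ge\mu_i+\Delta_i/2\qquad\text{for all }i\ne a^\star.$$
By Lemma 10(b), each sweep of Step 4 then multiplies the total weight by at most $0.501$ in conditional expectation. If the step fails, some final weight exceeds $2^{-R/2}$. By Markov's inequality this has probability at most $n(0.501\sqrt2)^R\le ne^{-R/3}$.

All the exceptional probabilities sum to at most $\delta_j$ when $C_0$ is large enough. $\square$

**Proof of Theorem 5.** Let $j^\star=\max\{1,\lceil\log_2H\rceil\}$. By Lemma 11, the algorithm returns $a^\star$ by the end of epoch $j^\star$, except with probability $\sum_j\delta_j+\delta_{j^\star}<\delta$. The number of pulls up to that point is
$$O\Big(\sum_{j\le j^\star}2^j\log(4nj^2/\delta)\Big)=O\big(H(\log(n/\delta)+\log\log3H)\big).$$
Epoch $j^\star+l$ is reached with probability at most $4^{-l}$. Its cost is at most $O(2^l(1+l))$ times the bound above. Summing over $l$ bounds the expectation. $\square$

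## D Proofs by Change of Measure

We use the following form of the argument in [15]. Let two instances have independent coordinates, differ only in the law of arm $i$ (equal to $\nu_i$ and $\nu_i'$), and have different best arms. Suppose an algorithm meets a deadline, and stop it at the deadline $T$ of the first instance.

The event that it returns the best arm of the first instance has probability at least $1-\delta$ under that instance, and at most $\delta$ under the other. The chain rule and data processing give
$$\mathbb E[N_i]\;\mathrm{KL}(\nu_i\,\|\,\nu_i')\ge\mathrm{kl}(1-\delta,\delta),\tag{6}$$
where $N_i$ counts the observations of arm $i$ in the stopped run under the first instance.

**Proof of Proposition 6.** Use independent unit-variance Gaussian rewards.

For (i), raise the mean of arm $i$ to just above $\mu_{a^\star}$. In the limit, (6) gives $\mathbb E[N_i]\ge2\,\mathrm{kl}(1-\delta,\delta)\Delta_i^{-2}$. The expected pull counts, divided by $2\,\mathrm{kl}(1-\delta,\delta)$, are therefore feasible for (2). Before this division they sum to at most $T(\mu)$.

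For (ii), consider the $n$ instances $\mu=\Delta e_i$, each of which has $H=\Delta^{-2}$. Let $T$ be the largest of their deadlines. When all means are zero, some arm $i$ is returned within $T$ pulls with probability at most $1/n$. Under $\Delta e_i$ the same event has probability at least $3/4$. Hence
$$T\Delta^2/2\ge\mathrm{kl}(3/4,1/n)\ge\tfrac34\log n-\log2.\qquad\square$$

**Proof of Proposition 7.** Use independent Bernoulli rewards. Give the center mean $0$, one leaf mean $\frac12+\frac1n$, and the other leaves mean $\frac12$. Putting mass $n^2$ on the center shows that $H=n^2$.

In round $t$ the algorithm makes $M_t$ Thompson draws. In each draw, arm $i$ receives an independent Gaussian value with mean $\hat\mu_i(t)$ and variance $C_t/N_i(t)$. For $\delta=q=0.1$, both $M_t$ and $C_t$ are $O(\log(nt))$.

Every pull observes the center. After initialization, the center can therefore be pulled at step $t+1$ only if it is paired with a leaf $j$ that also has $t$ observations. This requires one of two events:

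- The first $t$ observations of $j$ have average at most $1/4$. This has probability at most $e^{-t/8}$.
- That average exceeds $1/4$, and the center beats $j$ in some Thompson draw. This has probability at most $M_te^{-t/(64C_t)}$.

The expected number of pulls of the center is thus at most
$$1+\sum_{t\ge1}\min\big\{1,\ ne^{-t/8}+nM_te^{-t/(64C_t)}\big\}=O(\log^2n).$$

Now raise the mean of a suboptimal leaf to $\frac12+\frac2n$. The divergence per observation is $O(n^{-2})$, so (6) shows that this leaf receives $\Omega(n^2)$ observations in expectation. All but $O(\log^2n)$ of them, in expectation, come from its own pulls. Summing over the $n-2$ suboptimal leaves gives $T=\Omega(n^3)=\Omega(nH)$. $\square$
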